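\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\PoA}{\mathrm{PoA}}

\begin{document}
\title{The Best Worst-Equilibrium Guarantee of Informational Mechanisms in Nonatomic Dynamic Congestion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Navigation platforms learn road conditions from the users they route. A mechanism with a good obedient equilibrium can therefore have another equilibrium in which nobody explores. We determine, instance by instance, the best price of anarchy (PoA) that information alone can guarantee over all equilibria. Users are nonatomic, travel once, and weigh their unknown arrival slot by the discount factor $\rho$. Reports take finitely many values, and costs are uniformly summable and strictly monotone in the current load. The network is arbitrary, and past traffic may affect latencies and report accuracy in any continuous way. We prove that each instance has a least \emph{trap}, a set of route choices that nobody gains by leaving while everyone keeps to it. Every mechanism that reacts continuously to traffic has an equilibrium in this trap. Conversely, every obedient policy in the trap is, up to an arbitrarily small probability, the unique equilibrium outcome of a shifted-clock recommendation (SCOR) mechanism, which sends a route together with the slot number plus a secret offset. Hence the infimum of the worst-equilibrium cost equals that of the obedient cost in the least trap. No fixed number of messages can replace the clock. For constant demand and affine latencies with unknown fixed intercepts, the optimal PoA has supremum exactly $\frac{4}{3(1-\rho)}$.
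\end{abstract}

\section{Introduction}
A crowdsourcing platform learns about a road when its users drive there, and each user prefers that someone else go first. Li and Duan \cite{li24,li24j} model this as a dynamic congestion game in which a larger crowd on a path gives more accurate reports but leaves more congestion behind. They ask for the smallest price of anarchy (PoA) that a non-monetary mechanism can achieve. Their answer is a combination of hiding and probabilistic recommendation, CHAR, with a stated PoA below $\frac54$. Related mechanisms appear in \cite{li23,li24r,meigs}.

Guarantees of this kind come from checking that users are willing to follow the advice and then computing the cost when they do. This describes one equilibrium. If the state of the roads is exogenous, convexity of the congestion game can rule out the others \cite{kst}. That argument fails when users produce the information. If they ignore advice to explore, the platform learns nothing, and ignoring its advice is then rational.

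Existing work does not resolve this multiplicity. In classical incentivized exploration \cite{kmp,mssw}, users know their position in the sequence, so later users cannot affect earlier incentives. When positions are uncertain, \cite{bahar,ram} give conditions under which following recommendations is an exact or approximate equilibrium. Information design against the worst equilibrium is understood for binary actions with complementarities and an exogenous state \cite{mot,fc}. Routing with learning has many actions, competition within a slot, and effects of both signs across slots.

Two issues thus remain. The first is \emph{which bad equilibria survive every mechanism}. The second is \emph{how to remove all the others without revealing the arrival slot}, since uncertainty about the slot is what persuades users to explore. We settle both for nonatomic users under the monotonicity, continuity and summability assumptions of Section~\ref{sec:model}. Our contributions are the following.
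\begin{itemize}
\item \emph{A lower bound via traps:} In Section~\ref{sec:poa} we show that each instance has a least trap, and that every mechanism reacting continuously to traffic has an equilibrium inside it. Its worst-equilibrium cost is therefore at least $C^\circ$, the infimum cost of obedient policies in that trap.
\item \emph{A matching mechanism:} In Section~\ref{sec:scor} we design a shifted-clock recommendation (SCOR) mechanism whose unique equilibrium outcome costs at most $C^\circ+\varepsilon$. The guarantee extends to no-regret learners. Mechanisms with a fixed number of messages can be worse by an unbounded factor. For constant demand and affine latencies with unknown fixed intercepts, the optimal PoA has supremum $\frac{4}{3(1-\rho)}$.
\item \emph{Equivalence with known arrival dates:} In Section~\ref{sec:calendar} we let users know the date while the game restarts at random times that only the platform sees. The optimal long-run average cost is then $(1-\rho)C^\circ$.
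\end{itemize}

We build on several earlier ideas. Traps adapt Voorneveld's preparation sets \cite{voo}, and we find the least one by Myerson's dual reduction \cite{mye}. Rare exploration hidden among strictly good advice comes from \cite{kmp,mssw}. Random time offsets that conceal a player's position appear in \cite{jsc}, and induction along a chain of messages goes back to \cite{rub}. To our knowledge, the resulting characterization is new. We make no claim for atomic users, and we do not re-examine the obedient-equilibrium bound of \cite{li24}.

\section{System Model}\label{sec:model}
\subsection{Dynamic Congestion Model}
The network has a finite edge set $E$. Users are nonatomic, travel once, and belong to finitely many classes $\theta$. A user's class is known to her and to the platform. It specifies her origin and destination, and may include coarse knowledge of the time. Class $\theta$ has a nonempty route set $\cR_\theta\subseteq\{0,1\}^E$. The points of its convex hull $P_\theta$ are \emph{mixed routes}, and each is labeled by its class.

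In slot $t\in\{0,1,\dots\}$ a random mass $N_\theta(t)\ge0$ of each class arrives, with total at most $\bar N$. Their choices produce a \emph{load} $n(t)\in\sum_\theta N_\theta(t)P_\theta$. Edge costs are nonnegative and may depend on hidden conditions, the current load, and all earlier loads.

\subsection{Distributed Learning Model}
At the start of slot $t$ the platform receives an observation $o_t$ from a finite set. It contains the new arrival masses and the previous users' reports. A \emph{history} of slot $t$ is
\[
h=(o_0,n(0),\dots,o_{t-1},n(t-1),o_t),
\]
and $N_\theta(h)$ denotes its latest arrivals. Let $Q(h)$ be the probability of these observations when these loads are sent, and call $h$ \emph{possible} if $Q(h)>0$. Let $c(h,n)\in\mathbb R_+^E$ be the expected edge costs given $h$ when the current load is $n$. Fix a discount factor $\rho\in(0,1)$. We assume the following throughout.
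\begin{itemize}
\item[(A1)] For every possible $h$ and loads $n\ne n'$,
\[
(n-n')\cdot\big(c(h,n)-c(h,n')\big)>0.
\]
\item[(A2)] For fixed observations, $Q(h)$ and $Q(h)c(h,n)$ are jointly continuous in all the loads.
\item[(A3)] With the supremum over all ways of choosing loads,
\[
\tau_T:=\sup\sum_{t\ge T}\rho^t\,\E\max_n\|c(h_t,n)\|_1\to0
\]
as $T\to\infty$.
\end{itemize}
Together, (A2) and (A3) give $\tau_0<\infty$.

For example, consider the fluid version of \cite{li24}. Path $i$ has latency $\ell_i(t+1)=f(\ell_i(t),n_i(t),\alpha_i(t))$, where $\alpha_i(t)$ is a hidden hazard state. Its users vote for a hazard with probability $q_H(n_i)$ or $q_L(n_i)$, depending on that state. With error cost $V$, its travel cost is
\[
c_i(h,n)=\E[\ell_i(t)\mid h]+n_i+V(n_i(t-1)).
\]
Our assumptions hold if initial latencies are bounded, $f,V,q_H,q_L$ are continuous and bounded, and an empty path returns an uninformative vote.

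\section{Problem Formulations and PoA Analysis}\label{sec:poa}
\subsection{Problem Formulation for Informational Mechanisms}
A \emph{mechanism} $\cM$ has countably many messages $m$, each meant for one class $\theta(m)$. It draws a private, independent seed $\omega$ from a countable set. At history $h$ it gives message $m$ to a mass $\mu(m\mid\omega,h)$ of users, with class totals $N_\theta(h)$. We require $\mu(\cdot\mid\omega,h)$ to be $\ell_1$-continuous in the loads of $h$. This is automatic if the mechanism uses only its seed and the observations. The platform commits to $\cM$.

A \emph{strategy} $\sigma$ assigns a mixed route $\sigma(m)\in P_{\theta(m)}$ to each message. It generates the loads $n(t)=\sum_m\mu(m\mid\omega,h_t)\sigma(m)$. A user does not see $t$ and gives slot $t$ the weight $\rho^t$. This is the steady-state belief if the game restarts after each slot with probability $1-\rho$. Up to normalization, her expected edge costs on receiving $m$ are
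\[
\Gamma_m(\sigma)=\sum_{t\ge0}\rho^t\,\E_\sigma\big[\mu(m\mid\omega,h_t)\,c(h_t,n(t))\big].
\]
We call $\sigma$ an \emph{equilibrium} if
\begin{equation}\label{eq:eq}
(\sigma(m)-z)\cdot\Gamma_m(\sigma)\le0\quad\text{for all }m,\ z\in P_{\theta(m)}.
\end{equation}
A random strategy that satisfies each inequality in (\ref{eq:eq}) in expectation is a \emph{coarse equilibrium}.

The social cost is $C(\sigma)=\sum_t\rho^t\E_\sigma[n(t)\cdot c(h_t,n(t))]$. Let $C^*$ be the infimum cost for a planner who dictates the loads and learns from the same observations. For $C^*>0$, define
\[
\PoA(\cM)=\sup_{\sigma\text{ equilibrium}}C(\sigma)/C^*.
\]

\subsection{Problem Formulation for Obedient Policies}
A \emph{policy} $\pi$ is a mechanism whose messages are routes and which uses only its seed and the observations. It is \emph{obedient} if following the routes is an equilibrium, and $C(\pi)$ is the cost of doing so. It \emph{stays in} a set $\cH$ if, when followed, it produces only histories in $\cH$ almost surely.

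The \emph{myopic policy} recommends a Wardrop equilibrium of $c(h,\cdot)$ at each history, so that every recommended route is currently shortest. It is obedient. Unlike the myopic policy, a general obedient policy can offset an explorer's loss against a later user's gain, because the two receive the same message.

\subsection{PoA Lower Bound via Traps}
Let $Z=(Z_\theta)$ be a family of nonempty compact convex sets $Z_\theta\subseteq P_\theta$. At history $h$ it allows the loads $Z[h]=\sum_\theta N_\theta(h)Z_\theta$. Let $\cH(Z)$ be the set of possible histories in which every load was allowed when it was sent.

\begin{definition}[\textbf{Trap}]
$Z$ \emph{absorbs} a set $\cH$ of possible histories if, for each $\theta$ and each route $a\in\cR_\theta$, some $z\in Z_\theta$ satisfies
\[
N_\theta(h)\,(z-a)\cdot c(h,n)\le0\quad\text{for all }h\in\cH,\ n\in Z[h].
\]
$Z$ is a \emph{trap} if it absorbs $\cH(Z)$.
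\end{definition}

The family $(P_\theta)$ is always a trap. A safe path alone is a trap if, even when fully loaded, it never looks worse than the unexplored paths. Traps can also fix proportions, as when two identical known paths are always used equally.

\begin{theorem}\label{thm:trap}
Under (A1)--(A3), there is a trap $Z^\circ$ such that $\cH^\circ:=\cH(Z^\circ)$ is contained in $\cH(Z)$ for every trap $Z$. Every mechanism has an equilibrium that stays in $\cH^\circ$ and costs at least
\begin{equation}\label{eq:Co}
C^\circ:=\inf\{C(\pi):\pi\text{ is obedient and stays in }\cH^\circ\}.
\end{equation}
\end{theorem}

We call $Z^\circ$ the least trap. The myopic policy stays in $\cH^\circ$, so its behavior gives a simple test for whether the trap restricts anything.

\begin{proposition}\label{prop:free}
$\cH^\circ$ contains every possible history in each of the following cases.
\begin{itemize}
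\item[(a)] There is one class and the paths are parallel. The myopic policy uses every path at some history it reaches, and no two paths satisfy $n_i=\kappa n_j$ at all such histories for a constant $\kappa>0$.
\item[(b)] Every route is the unique shortest route of its class, under the myopic load, at some history that the myopic policy reaches and at which that class is present.
\end{itemize}
\end{proposition}

The histories used in this test may be arbitrarily unlikely.

\section{SCOR Mechanism with Learning Convergence}\label{sec:scor}
\subsection{Comparison with Fixed-Alphabet Mechanisms}
We first show that small message sets can fail even when the trap restricts nothing. Take $\rho\ge\frac34$, $L\ge10$ and $0<p\le\frac12$. A unit mass arrives in each slot. Path 0 costs $L+n_0$ and path 1 costs $b+n_1$. The fixed delay $b$ equals $2L^2$ with probability $1/L$ and is zero otherwise, so $\E b=2L$. After slot 0 it is reported with probability $p+(1-p)n_1(0)$, independently of its value. There are no later reports. Proposition~\ref{prop:free}(b) applies to this instance.

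\begin{lemma}\label{lem:alphabet}
In this instance $C^*\ge2L$. Every mechanism with $K$ messages has an equilibrium of cost at least
\[
\Big(1-p\big(\tfrac{1+\rho}{1-\rho}\big)^K\Big)\frac{L}{1-\rho}.
\]
For each $J\ge1$, some mechanism with $J+2$ messages has all equilibrium costs at most
\[
2L+1+\frac{2+(L+1)2^{-J}/p}{1-\rho}.
\]
\end{lemma}

For fixed $K$, letting $p\to0$ and $L\to\infty$ forces a PoA of at least $\frac1{2(1-\rho)}-o(1)$, although $1+o(1)$ is achievable. This covers mechanisms that use CHAR's messages, namely a path or no advice. For fixed $\rho$ and large $L$, order $\log(1/p)$ messages are necessary and sufficient to come within a small fixed percentage of $C^*$ here.

\subsection{SCOR Mechanism Design and Analysis}
Multiple equilibria arise because the meaning of a message depends on how earlier users responded to that same message. Announcing the slot would break this loop, but would also tell explorers who they are. We announce a shifted slot instead.

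\begin{definition}[\textbf{SCOR mechanism}]
Before slot 0, the platform privately draws a policy and an integer offset $k\ge0$ from a joint distribution. In slot $t$ it sends each user the route that this policy recommends, together with the \emph{stamp} $k+t$.
\end{definition}

SCOR does not monitor whether users comply.

\begin{theorem}\label{thm:scor}
Assume (A1)--(A3). Let $\pi$ be an obedient policy that stays in $\cH^\circ$, and let $\varepsilon>0$. There is a SCOR mechanism with these properties.
\begin{itemize}
\item[(i)] Following the recommendations is an equilibrium. Every equilibrium and every coarse equilibrium almost surely produces the same loads as this one.
\item[(ii)] With probability at least $1-\varepsilon$, the seed selects the loads of $\pi$. The social cost is at most $C(\pi)+\varepsilon$.
\end{itemize}
Consequently,
\begin{equation}\label{eq:main}
\inf_{\cM}\PoA(\cM)=C^\circ/C^*.
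\end{equation}
\end{theorem}

Users with stamp $l$ are preceded only by users with smaller stamps. Once those are settled, stamp $l$ plays a static congestion game with unique loads. A widely spread offset makes most stamps almost uninformative about $t$, so they nearly inherit the incentives of $\pi$. The difficulty lies at the ends of the range, where a stamp does reveal the slot. We repair those stamps by mixing in rare situations in which the advice is strictly good, and show that such situations can be reached inside the least trap. The required range of offsets may be very large.

Under either condition of Proposition~\ref{prop:free}, Theorem~\ref{thm:scor} applies to every obedient policy. Any bound proved for an obedient equilibrium then becomes a bound for all equilibria, at an extra cost of $\varepsilon$.

The outcome is also learnable. Suppose the game is replayed with strategies $\sigma^1,\sigma^2,\dots$, and the running average of the left side of (\ref{eq:eq}) has nonpositive limit superior for each $m$ and $z$. By compactness and continuity (Lemma~\ref{lem:exist}), every weak limit point of the empirical distributions is a coarse equilibrium. The average cost therefore converges to the cost in Theorem~\ref{thm:scor}. This parallels the static result of \cite{bel}.

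Formula (\ref{eq:main}) also gives the worst case over a standard class of instances.

\begin{proposition}\label{prop:affine}
Consider instances with constant arrival masses and edge costs $s_en_e+b_e$. The slopes $s_e>0$ are known. The intercepts $b_e\ge0$ are bounded, random, fixed over time, and not reported before slot 0. For each $\rho$, the supremum of $\inf_{\cM}\PoA(\cM)$ over these instances is $\frac{4}{3(1-\rho)}$.
\end{proposition}

The myopic policy already meets this bound. In the worst instances of this class, a trap prevents every informational mechanism from improving on it.

\section{Validation with a Public Calendar}\label{sec:calendar}
We finally check that $C^\circ$ remains the right value when users know the date, as in \cite{kmp,mssw}. Dates are $l=0,1,\dots$, and a copy of our game, called an \emph{episode}, starts at date 0. After each date, independently with probability $1-\rho$, the episode ends and an independent one starts. The platform sees each restart when it occurs, draws a fresh countable seed, and remembers the whole past. A user sees her class, the date and a recommended route. A scheme is \emph{date-obedient} if following it is a best response at every date.

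\begin{theorem}\label{thm:calendar}
Under (A1)--(A3), the infimum over date-obedient schemes of
\[
\limsup_{S\to\infty}\frac1S\,\E[\text{total cost of dates }0,\dots,S-1]
\]
equals $(1-\rho)C^\circ$.
\end{theorem}

Thus the cost that steady-state users can be held to in every equilibrium is the cost that users with calendars can be led to in the long run.

\appendix
\subsection{Auxiliary Lemmas}
We use the Kakutani--Fan--Glicksberg theorem \cite{gli}. It states that a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if its graph is closed and its values are nonempty and convex.

\begin{lemma}\label{lem:exist}
For any mechanism, $\Gamma_m$ and $C$ are continuous in $\sigma$ in the product topology. For any nonempty compact convex sets $Y_m\subseteq P_{\theta(m)}$, some $\sigma$ satisfies $\sigma(m)\in\arg\min_{z\in Y_m}z\cdot\Gamma_m(\sigma)$ for all $m$.
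\end{lemma}
\begin{proof}
Fix the seed and the observations. By induction on $t$ and the $\ell_1$-continuity of $\mu$, each load is continuous in $\sigma$. For each $t$, (A2) makes $Qc$ bounded and continuous, and there are finitely many observation sequences. Dominated convergence over seeds shows that the slot-$t$ terms of $\Gamma_m$ and $C$ are continuous. Their series converge uniformly by (A3). Apply the fixed-point theorem to the best-response correspondence on $\prod_mY_m$.
\end{proof}

We now describe the static game played by users who cannot tell several situations apart. A \emph{recommendation} at $h$ is a mass function $\nu$ on finitely many mixed routes, with class totals $N_\theta(h)$. Its load is $\sum_a\nu(a)a$. A \emph{pool on $\cH$} is a countable family of entries $(w_j,h_j,\nu_j)$, with $w_j>0$ and $h_j\in\cH$. It must recommend finitely many mixed routes in all and satisfy $\sum_jw_j\max_n\|c(h_j,n)\|_1<\infty$. Write $n_j$ for the load of $\nu_j$, and put
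\[
\Gamma_a=\sum_jw_j\nu_j(a)\,c(h_j,n_j).
\]
The pool is \emph{obedient} if each recommended $a$ minimizes $z\cdot\Gamma_a$ over the mixed routes $z$ of its class. Three facts follow from linearity.
\begin{itemize}
\item[(P1)] A pool that is a union of obedient pools is obedient. Scaling all weights preserves obedience.
\item[(P2)] In an obedient pool, write a recommended $a$ as a convex combination of mixed routes and split its mass accordingly. Loads and obedience are preserved, since each point with positive coefficient also minimizes $z\cdot\Gamma_a$.
\item[(P3)] If $Z$ absorbs $\cH$ and $n_j\in Z[h_j]$ for all $j$, then for $a$ of class $\theta$, $z\cdot\Gamma_a$ has the same minimum over $Z_\theta$ as over $P_\theta$.
\end{itemize}
A policy defines a pool with one entry of weight $\Pr(\omega)\rho^tQ(h)$ for each seed and each possible history it reaches. The policy is obedient exactly when this pool is.

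\begin{lemma}\label{lem:rigid}
Let $Z$ absorb $\cH$. In any obedient pool on $\cH$, each recommended $a$ can be replaced by a point $g(a)$ of $Z$ in the same class, without changing any load or losing obedience. In particular, $n_j\in Z[h_j]$ for all $j$.
\end{lemma}
\begin{proof}
For a class-preserving map $g$ into $Z$, let $n_j^g=\sum_a\nu_j(a)g(a)$ and $\Gamma_a^g=\sum_jw_j\nu_j(a)c(h_j,n_j^g)$. The histories and weights are held fixed here. Each $\Gamma_a^g$ is continuous in $g$, so the fixed-point theorem gives a $g$ for which every $g(a)$ minimizes $z\cdot\Gamma_a^g$ over $Z_\theta$. Since $n_j^g\in Z[h_j]$, absorption makes it a minimizer over $P_\theta$. With obedience, this gives
\[
\sum_a(g(a)-a)\cdot\Gamma_a^g\le0\le\sum_a(g(a)-a)\cdot\Gamma_a.
\]
Subtracting yields
\[
\sum_jw_j\,(n_j^g-n_j)\cdot\big(c(h_j,n_j^g)-c(h_j,n_j)\big)\le0.
\]
By (A1), $n_j^g=n_j$ for every $j$. Hence $\Gamma_a^g=\Gamma_a$, and the modified pool is obedient.
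\end{proof}

For nonempty finite sets $A_\theta\subseteq P_\theta$, let $Z^A$ be the family of their convex hulls. A \emph{certificate} for $A$ on $\cH$ is a finite pool on $\cH$ that recommends from $A$ and satisfies
\begin{equation}\label{eq:cert}
(a-b)\cdot\Gamma_a<0\quad\text{for all $\theta$ and distinct }a,b\in A_\theta.
\end{equation}
If there are no such pairs, the empty pool is a certificate. Call $A$ a \emph{menu for $\cH$} if $Z^A$ absorbs $\cH$ and $A$ has a certificate on $\cH$.

\begin{lemma}\label{lem:menu}
Every set $\cH$ of possible histories has a menu. On parallel paths, the members of each $A_\theta$ can be chosen with disjoint supports.
\end{lemma}
\begin{proof}
Start from $A_\theta=\cR_\theta$. We show that if $Z^A$ absorbs $\cH$ and $A$ has no certificate, then a smaller $A'$ also absorbs $\cH$. Repeating this step proves the first claim.

The vectors $((a-b)\cdot\Gamma_a)_{a\ne b}$ of finite pools on $\cH$ that recommend from $A$ form a convex cone. This cone misses the open negative orthant. By separation, there are $\lambda_{ab}\ge0$, not all zero, such that
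\[
\sum_{a\ne b}\lambda_{ab}\,\nu(a)\,(a-b)\cdot c(h,n)\ge0
\]
for every $h\in\cH$ and every recommendation $\nu$ from $A$ with load $n$. After scaling, the $\lambda_{ab}$ are the off-diagonal entries of a stochastic matrix $\Lambda\ne I$ with one block per class. Fix $h$ and put $\gamma_a(n)=a\cdot c(h,n)$. The inequality becomes
\begin{equation}\label{eq:dual}
(\nu-\nu\Lambda)\cdot\gamma(n)\ge0.
\end{equation}

Let $\nu=\nu\Lambda$ have load $n$, and let $a\in A_\theta$ with $N_\theta(h)>0$. Form $\nu'$ by moving a fraction $\delta$ of every mass in class $\theta$ to $a$. With $\mathbf 1_a$ the unit vector at $a$,
\[
\nu'-\nu'\Lambda=\delta N_\theta(h)(\mathbf 1_a-\mathbf 1_a\Lambda).
\]
Apply (\ref{eq:dual}) to $\nu'$, divide by $\delta$, and let $\delta\to0$. This gives $\gamma(n)\ge\Lambda\gamma(n)$ on block $\theta$. Iterating and averaging gives $\gamma(n)\ge\bar\Lambda\gamma(n)$ there, where $\bar\Lambda$ is the Ces\`aro limit of the powers of $\Lambda$. The rows of $\bar\Lambda$ are stationary distributions.

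For each minimal closed set of states of $\Lambda$, with stationary distribution $\xi$, put $\sum_b\xi(b)b$ into $A'$. Since $\Lambda\ne I$, we have $|A'|<|A|$. Every load in $Z^{A'}[h]$ is the load of a stationary $\nu$. Therefore the point $\sum_b\bar\Lambda_{ab}b\in Z^{A'}_\theta$ costs no more than $a$ at all such loads and all $h\in\cH$ with $N_\theta(h)>0$. As $Z^{A'}\subseteq Z^A$ and $Z^A$ absorbs $\cH$, taking convex combinations shows that $Z^{A'}$ absorbs $\cH$. The step preserves disjointness of supports, which proves the second claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:trap}}
Let $A$ be a menu for $\cH$, let $h\in\cH$, and let $n\in Z^A[h]$. Add to the certificate an entry at $h$ that recommends from $A$, has load $n$, and has a small weight. The strict inequalities (\ref{eq:cert}) persist, so (P3) gives the following fact.
\begin{itemize}
\item[($*$)] Some finite obedient pool on $\cH$ has an entry at $h$ with load $n$.
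\end{itemize}
By Lemma~\ref{lem:rigid},
\begin{equation}\label{eq:least}
Z^A[h]\subseteq Z[h]\quad\text{for $h\in\cH$, whenever $Z$ absorbs $\cH$}.
\end{equation}

Let $\cH_0$ consist of the possible histories of slot 0. Given $\cH_r$, choose a menu $A^r$ for it. Form $\cH_{r+1}$ by adding all possible histories $(h,n,o)$ with $h\in\cH_r$ and $n\in Z^{A^r}[h]$. Let $\cH_\infty=\bigcup_r\cH_r$. If $Z$ is a trap and $\cH_r\subseteq\cH(Z)$, then $Z$ absorbs $\cH_r$, and (\ref{eq:least}) gives $\cH_{r+1}\subseteq\cH(Z)$. Hence $\cH_\infty\subseteq\cH(Z)$ for every trap $Z$.

From now on, $A$ denotes a menu for $\cH_\infty$ given by Lemma~\ref{lem:menu}, and $Z^\circ=Z^A$. The certificate is finite, so $A$ is also a menu for $\cH_r$ for all large $r$. For such $r$ and $h\in\cH_r$, (\ref{eq:least}) gives $Z^\circ[h]\subseteq Z^{A^r}[h]$. Induction on the slot now shows $\cH(Z^\circ)\subseteq\cH_\infty$. Since $Z^\circ$ absorbs $\cH_\infty$, it is a trap. Thus $\cH^\circ=\cH_\infty$, and the first claim follows.

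For any mechanism, apply Lemma~\ref{lem:exist} with $Y_m=Z^\circ_{\theta(m)}$. The resulting $\sigma$ sends only loads allowed by $Z^\circ$, so it stays in $\cH^\circ$. By absorption, no route improves on the best point of $Z^\circ_{\theta(m)}$ for any $m$. Thus $\sigma$ is an equilibrium. Write each $\sigma(m)$ as a lottery over routes and recommend its outcome. Every route in that lottery is a best response to $\Gamma_m(\sigma)$. Summing over $m$ shows that this policy is obedient. It has the same loads as $\sigma$, so $C(\sigma)\ge C^\circ$.\hfill$\square$

\subsection{Proof of Proposition \ref{prop:free}}
A Wardrop recommendation exists at each possible history by the fixed-point theorem, and is an obedient pool with one entry. By Lemma~\ref{lem:rigid} and induction, the myopic policy stays in $\cH^\circ$ and its loads lie in $Z^\circ[h]$.

In case (a), every path therefore lies in the support of a member of $A$. The supports are disjoint, so two paths in the same support would always be used in a fixed ratio. Hence $A$ consists of all the single paths.

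In case (b), apply absorption to a route $a$ at the stated history and load. The only mixed route that costs no more than $a$ there is $a$ itself, so $a\in Z^\circ_\theta$.

In both cases $Z^\circ_\theta=P_\theta$ for all $\theta$.\hfill$\square$

\subsection{Proof of Lemma \ref{lem:alphabet}}
If a mass $x$ takes path 1 in slot 0, that slot costs at least $L+xL$. While $b$ is unreported, every user pays at least $L$ in expectation. Later slots thus cost at least $(1-p)(1-x)L\rho/(1-\rho)\ge(1-x)L$. Hence $C^*\ge2L$.

\subsubsection{Lower Bound}
Put $\beta=\frac{1+\rho}{1-\rho}$. An equilibrium always exists, so we may assume $p\beta^K<1$. Order the messages by their expected masses $\mu_1\le\dots\le\mu_K$ in slot 0, and set $S_j=p+\mu_1+\dots+\mu_j$. Since $S_K>1$, there is a first $j\in\{0,\dots,K-1\}$ with $S_{j+1}>\beta S_j$. Then $S_j\le p\beta^K$, and $\mu_m>\frac{2\rho}{1-\rho}S_j$ for all $m>j$.

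Apply Lemma~\ref{lem:exist} with the messages $m>j$ restricted to path 0 and the others unrestricted. The delay is then reported with probability at most $S_j$. For a restricted message, switching to path 1 loses at least $(L-1)\mu_m$ in slot 0. It also loses whenever $b$ is unreported. After a report it gains at most
\[
(L+1)\frac{\rho}{1-\rho}S_j<(L-1)\mu_m
\]
in total. The strategy is therefore an equilibrium, and it costs at least $(1-S_j)L/(1-\rho)$.

\subsubsection{Upper Bound}
Draw $k\in\{0,\dots,J\}$ with weight $1$ for $k=0$ and weight $p2^k$ for $k\ge1$. Send message $k$ in slot 0. Afterwards send $k+1$ if $b=0$ was reported, and send $0$ otherwise.

Recipients of message 0 strictly prefer path 0. We show by induction that recipients of $k\ge1$ strictly prefer path 1. In the unnormalized weights, that choice loses at most $p2^k(L+1)$ in slot 0. Seed $k-1$ leads to a report with weight $p2^{k-1}$, directly for $k=1$ and by induction otherwise. So path 1 gains at least
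\[
p2^{k-1}\big(1-\tfrac1L\big)(L-1)\frac{\rho}{1-\rho}>p2^k(L+1)
\]
later, using $\rho\ge\frac34$ and $L\ge10$. In every equilibrium, each seed $k\ge1$ thus costs $2L+1+2\rho/(1-\rho)$. Seed 0 has probability at most $2^{-J}/p$ and costs at most $(L+1)/(1-\rho)$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:scor}}
\subsubsection{Schedules}
A \emph{plan} assigns to each observation sequence either a recommendation or an instruction to stop. A \emph{schedule} is a countable family of components, each with a weight $u>0$, an offset $k\ge0$ and a plan. It must have finite total weight at each offset and recommend finitely many mixed routes in all.

Suppose a component, when followed, reaches a possible history $h$ of slot $t$. This node has stamp $k+t$. Unless the plan stops there, the node contributes the entry $(u\rho^tQ(h),h,\nu)$ to the pool of that stamp, where $\nu$ is the plan's recommendation. These pools are summable by (A2). The schedule is \emph{obedient} if the pool of every stamp is obedient.

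Obedience is preserved by scaling all weights, by increasing all offsets equally, and by taking unions of schedules. It is also preserved by replacing each stop with myopic recommendations from then on, since that adds only obedient one-entry pools.

\subsubsection{Reaching the Certificate}
Call $h$ \emph{attainable} if some obedient schedule with finitely many components has a component that reaches $h$ and stops there. Histories of slot 0 are attainable by stopping at once.

Let $\Pi$ be a finite obedient pool whose histories are attainable. For each entry $(w_j,h_j,\nu_j)$, take a separate schedule that attains $h_j$. Shift these schedules so that all the chosen stops have the same stamp. Scale each so that its chosen stop has $u\rho^tQ(h_j)=w_j$. Replace that stop by $\nu_j$, and stop one slot later. The union of the modified schedules is obedient, because the only new entries form $\Pi$. Hence every possible successor $(h_j,n_j,o)$ is attainable.

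By ($*$) and induction on $r$, every history in $\cH^\circ=\bigcup_r\cH_r$ is attainable.

Now let $\Pi$ be the certificate of $A$, scaled so that the left sides of (\ref{eq:cert}) are at most $-1$. It is obedient by (P3). Apply the construction above, and continue myopically after all stops. We obtain a schedule $G$ of finite total weight $W$ and a stamp $l_0$. The pool of stamp $l_0$ is the union of $\Pi$ and an obedient pool, and all other pools of $G$ are obedient. If $\Pi$ is empty, take $G$ empty and $l_0=0$.

\subsubsection{Spreading the Offset}
Apply Lemma~\ref{lem:rigid} and (P2) to the pool of $\pi$. We may then assume that $\pi$ recommends from $A$, with unchanged loads. For $a,b\in A_\theta$, let
\[
R_t(a,b)=\rho^t\,\E\big[\nu_t(a)\,(a-b)\cdot c(h_t,n(t))\big],
\]
where $\nu_t$ is the recommendation in slot $t$. Let $r_t=\max_{a,b}|R_t(a,b)|$. Obedience gives $\sum_tR_t(a,b)\le0$, and $\sum_tr_t\le\bar N\tau_0$.

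Take numbers $u_k\in[0,1]$ for $k\in\mathbb Z$, with $u_k=0$ for $k<l_0$. For each $k$, include a copy of $\pi$ with offset $k$ and total weight $u_k$. At stamp $l$, these copies contribute
\begin{equation}\label{eq:deficit}
\sum_tu_{l-t}R_t(a,b)\le d_l:=\sum_t|u_{l-t}-u_l|\,r_t
\end{equation}
to $(a-b)\cdot\Gamma_a$. Note that $d_l=0$ for $l<l_0$. For each $l\ge l_0$, add a copy of $G$ shifted by $l-l_0$ and scaled by $d_l$.

The resulting schedule is obedient. At stamp $l$, consider the entries from $\pi$ together with the copy of $\Pi$ scaled by $d_l$. By (\ref{eq:deficit}), they satisfy $(a-b)\cdot\Gamma_a\le0$ for all $a,b\in A_\theta$. They lie on $\cH^\circ$ and recommend from $A$, so they form an obedient pool by (P3). The remaining entries of that stamp are a union of obedient pools.

Now set $u_k=1$ for $l_0\le k<l_0+K$, and $u_k=0$ otherwise. The copies of $\pi$ have total weight $K$. By dominated convergence, the copies of $G$ have total weight
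\[
W\sum_ld_l=2W\sum_t\min\{t,K\}\,r_t=o(K).
\]
Normalize the weights to sum to one, and split the mixed routes into routes by (P2). This gives a SCOR mechanism in which following is an equilibrium. Every policy costs at most $\bar N\tau_0$, so (ii) holds for large $K$.

\subsubsection{Uniqueness}
Let $\sigma$ be a coarse equilibrium. Suppose that, almost surely, all nodes with stamps below $l$ carry their intended loads. This is vacuous for $l=0$. The predecessors of a node with stamp $l$ have smaller stamps. So the histories reached with stamp $l$, and their probabilities, are the intended ones. They form the intended pool $(w_j,h_j,\nu_j)$, except that the current loads are
\[
n_j^\sigma=\sum_a\nu_j(a)\,\sigma(l,a).
\]
Sum the expected inequalities (\ref{eq:eq}) over the messages $(l,a)$, with $z=a$, to get
\[
\E\sum_jw_j\,(n_j^\sigma-n_j)\cdot c(h_j,n_j^\sigma)\le0.
\]
Obedience of the pool gives $\sum_jw_j(n_j^\sigma-n_j)\cdot c(h_j,n_j)\ge0$ for every $\sigma$. Subtracting and using (A1) shows that $n_j^\sigma=n_j$ for all $j$ almost surely. Induction on $l$ proves (i).

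Taking $C(\pi)$ close to $C^\circ$ gives the upper bound in (\ref{eq:main}). Theorem~\ref{thm:trap} gives the lower bound.\hfill$\square$

\subsection{Proof of Proposition \ref{prop:affine}}
Let $n'$ minimize the expected cost of slot 0, with value $C_0\le C^*$. At any history, let $n$ be the myopic load and write $c$ for $c(h,\cdot)$. The Wardrop condition and $n'_e(n_e-n'_e)\le n_e^2/4$ give the standard bound \cite{rt}
\[
n\cdot c(n)\le n'\cdot c(n)\le n'\cdot c(n')+\tfrac14\,n\cdot c(n).
\]
In every slot, $\E[n'\cdot c(n')]=C_0$. The myopic policy is obedient and stays in $\cH^\circ$, so $C^\circ\le\frac{4C_0}{3(1-\rho)}$.

For the lower bound, take unit demand and two paths with costs $n_0$ and $\delta n_1+b$. Here $b=1/\delta$ with probability $\delta$, and $b=0$ otherwise. Each slot reports $b$ with probability $\min\{1,2n_1\}$. While everyone takes path 0, both paths have expected cost 1. So path 0 alone is a trap, and $C^\circ=1/(1-\rho)$. A planner can split slot 0 equally, learn $b$, and then use the better path. Thus $C^*\le\frac34+\frac\delta4+\frac{2\delta}{1-\rho}$. Let $\delta\to0$ and apply (\ref{eq:main}).\hfill$\square$

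\subsection{Proof of Theorem \ref{thm:calendar}}
A scheme defines a schedule without stops. A component consists of a start date $k$, the events before that date, and the episode's seed. Its weight is the probability of this combination. The total weight is $1$ at offset 0 and $1-\rho$ at every other offset. The pool of stamp $l$ describes date $l$, so the scheme is date-obedient exactly when the schedule is obedient. Conversely, any schedule without stops that has these totals can be run by drawing a component at each start.

\subsubsection{Upper Bound}
Let $\pi$ be obedient and stay in $\cH^\circ$, and fix $\eta\in(0,1)$. Use the construction around (\ref{eq:deficit}) with
\[
u_k=(1-\eta)\min\{1,(k-l_0)_+/K\}.
\]
Then $d_l\le\sum_t\min\{1,t/K\}r_t$ for all $l$, and this bound tends to zero with $K$. For large $K$, the copies of $G$ put weight at most $\eta$ on each offset. Multiply all weights by $1-\rho$, add myopic components to reach the required totals, and split into routes by (P2). The scheme is date-obedient. Each episode starting after date $l_0+K$ uses $\pi$ with probability $1-\eta$. The long-run average cost is therefore at most $(1-\rho)(C(\pi)+\eta\bar N\tau_0)$.

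\subsubsection{Lower Bound}
By Lemma~\ref{lem:rigid} and induction on stamps, every obedient schedule stays in $\cH^\circ$. This applies to $G$ and to any date-obedient scheme. By Lemma~\ref{lem:rigid} and (P2) at each stamp, we may assume that the scheme recommends from $A$.

Keep its components with offsets below $S$, and merge all their entries into one pool. The entries with stamps below $S$ are exactly the obedient pools of the first $S$ dates. The other entries contribute at most
\[
\Delta_S=\bar N\sum_{k<S}\tau_{S-k}=o(S)
\]
to the cost and to each $(a-b)\cdot\Gamma_a$. Add $G$ scaled by $\Delta_S$, again ignoring stamps. As before, its certificate makes the merged pool obedient.

After normalization and (P2), we have an obedient policy that stays in $\cH^\circ$. Before normalization, its weight is at least $(1-\rho)S$, and its cost exceeds the expected cost of the first $S$ dates by $o(S)$. By (\ref{eq:Co}), those dates cost at least $(1-\rho)SC^\circ-o(S)$.\hfill$\square$

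\end{document}
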